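\documentclass{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Proj}{Proj}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cR{\mathcal{R}}
\def\cB{\mathcal{B}}
\def\bb{\mathbf{b}}
\def\bn{\mathbf{n}}
\def\ns{\nabla^{\sigma}}

\title{Non-conservative optimal transport and the Anderson Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

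\begin{document}
\maketitle

\begin{abstract}
Motivated by the leaky Monge problem, we study the least mass that is lost when the uniform measure on the torus of dimension two or three is delivered, in equal shares, to $n$ independent uniform points. The mass-change factor is $M(k|x-y|^2/2)$, where the profile $M$ is Lipschitz, non-increasing, vanishes at infinity, and is $C^2$ near zero with $M(0)=1=-M'(0)$. For leak rates $k\sim\beta\sqrt n$ with $\beta>0$, we prove that the optimal price function converges in law to the squared ground state of the renormalized Anderson Hamiltonian $2\Delta+\beta\xi$, where $\xi$ is white noise. Jointly, the rescaled and recentered loss converges to the principal eigenvalue. The limit does not depend on $M$. The proof uses no regularity structures and computes no counterterms. It identifies the limit from stationarity and from the response of the prices to a single point.
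\end{abstract}

\section{Introduction}

The random matching problem asks for the cost of transporting the uniform measure to the empirical measure $\nu_n$ of $n$ independent uniform points. It goes back to Ajtai, Koml\'os and Tusn\'ady~\cite{AKT}. Since~\cite{CLPS,AST}, the theory for the quadratic cost has been organized around one principle: on scales above the spacing of the points, the Monge--Amp\`ere equation can be replaced by the Poisson equation. On the flat torus of dimension two or three, this linear equation also governs the fluctuations. The averaged displacement converges to a Gaussian field~\cite{GH}, and the centered cost converges to a quadratic functional of white noise~\cite{FM}.

These results concern transport that conserves mass. Kov\'a\v{c}ov\'a, Menz and Patel~\cite{KMP} introduced non-conservative optimal transport. There, a unit of mass sent from $x$ arrives at $y$ as $m(x,y)$ units, and only the shape of the arriving mass is prescribed. The Kantorovich problem becomes
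\begin{equation}\label{KP}\tag{KP}
\inf\Big\{\int c\,d\pi \ :\ (\Proj_1)_\sharp\pi=\mu,\quad (\Proj_2)_\sharp(m\pi)=Z\nu \text{ for some } Z>0\Big\}.
\end{equation}
In two central examples of~\cite{KMP}, portfolio rebalancing and the quadratic leaky Monge problem, the cost is a multiple of the lost mass $1-m$. That work shows that duality carries over from the classical theory, as does the existence of optimal maps in two regimes. One then wants to know when a leak stops being a perturbation of classical transport, and what replaces the classical picture at that point.

We answer this for random matching on the torus of dimension $d\in\{2,3\}$. Take $c=1-m$ and a radial factor $m\approx 1-\frac k2|x-y|^2$ as in Assumption~\ref{asu:M}, with $k/\sqrt n\to\beta\in(0,\infty)$. Only a vanishing fraction of the mass is then lost. Nevertheless the Poisson equation is no longer the right limit. It is replaced by the nonlinear equation
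\begin{equation}\label{equ:kpz}
\Delta h+\tfrac12|\nabla h|^2+\beta\xi=\lambda+\infty ,
\end{equation}
an elliptic KPZ equation driven by white noise $\xi$, in which ``$\infty$'' stands for a divergent renormalization. It says that $e^{h/2}$ is the ground state of the Anderson Hamiltonian $2\Delta+\beta\xi$. The article provides:
\begin{itemize}
\item A \emph{formal link} between leaky transport and ground states of Schr\"odinger operators (see Section~\ref{sec:example}).
\item The \emph{joint scaling limit} of the optimal prices and the optimal cost in the regime above, which is \emph{universal} in the profile of the leak (see Theorem~\ref{the:main}).
\item \emph{Response estimates} for the linearized transport problem that need no control on the shape of the cells (see Section~\ref{sec:response}).
\item A \emph{contraction argument} for stationary random fields, which gives both tightness and uniqueness of the limit (see Section~\ref{sec:high}).
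\item The relation to earlier work on matching and on singular stochastic PDE (see Section~\ref{sec:literature}).
\end{itemize}
We do not compute the constants that center the cost. Non-uniform densities and the matching of two samples remain open.

\section{Motivating example: Leaky transport to random destinations}\label{sec:example}

A perishable good is produced uniformly in space and has to be delivered in equal shares to $n$ randomly placed customers. In Subsection~\ref{sec:problem} we state the problem of losing as little as possible. In Subsection~\ref{sec:formal} we explain why a Schr\"odinger operator should appear.

\subsection{The least-loss problem}\label{sec:problem}

Let $\T=\R^d/\mathbb Z^d$ with $d\in\{2,3\}$ and distance $|x-y|$. We identify a density with its measure, so $1$ denotes Lebesgue measure.

\begin{assumption}\label{asu:M}
The mass-change factor is $m(x,y)=M(k|x-y|^2/2)$ with leak rate $k>0$. The profile $M:[0,\infty)\to[0,1]$ is Lipschitz, non-increasing, and tends to $0$ at infinity. It is $C^2$ near $0$, with $M(0)=1$ and $M'(0)=-1$.
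\end{assumption}

\begin{example}
The profile $M(t)=(1-t)_+$ gives the quadratic leaky Monge problem of~\cite{KMP}, with the factor cut off at zero. The profile $M(t)=e^{-t}$ describes exponential decay.
\end{example}

\begin{problem}\label{prob}
Let $\mu$ be a positive continuous density and let $\nu=\sum_i\nu_i\delta_{y_i}$ have finitely many distinct \emph{sites} $y_i$ and masses $\nu_i>0$. Maximize the \emph{yield} $Z$ over the plans admissible in~\eqref{KP}.
\end{problem}

For probability measures we have $1-Z=\int(1-m)\,d\pi$, so this is~\eqref{KP} with $c=1-m$. A \emph{price vector} $p=(p_i)\ge0$ defines a \emph{price function}, \emph{cells}, and \emph{delivered masses} by
\[
\rho_p(x)=\max_i p_i\,m(x,y_i),\quad C_i=\{\rho_p=p_i\,m(\cdot,y_i)\},\quad A_i=\int_{C_i}m(\cdot,y_i)\,d\mu .
\]
The dual problem is to minimize $\int\rho_p\,d\mu$ subject to $\sum_ip_i\nu_i=1$. The dual potentials of~\cite{KMP} are $\varphi=1-\rho_p$ and $\psi=p-1$.

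\begin{lemma}[Verification]\label{lem:verify}
Suppose that $p>0$ and $\rho_p>0$, that the cells overlap in null sets, and that $A_i=Z\nu_i$ for all $i$. Then $Z$ is the optimal yield and $\int\rho_p\,d\mu=Z\sum_ip_i\nu_i$. The map $T$ that sends $C_i$ to $y_i$ induces the only optimal plan, and the only optimal price vector is a multiple of $p$.
\end{lemma}

\begin{proof}
For a plan $\pi'$ with yield $Z'$ and a price vector $p'$ we have
\[
Z'\sum_ip_i'\nu_i=\int p'(y)m(x,y)\,d\pi'\le\int\rho_{p'}\,d\mu ,
\]
with equality if and only if $p'(y)m(x,y)=\rho_{p'}(x)$ holds $\pi'$-a.e. Equality holds for $T$ and $p$. Hence both are optimal, and every optimal plan is induced by $T$. If $p'$ is optimal, then the continuous function $\rho_{p'}/\rho_p$ equals $p_i'/p_i$ a.e.~on $C_i$. It takes finitely many values and is therefore constant.
\end{proof}

\subsection{Leaky transport and Schr\"odinger operators}\label{sec:formal}

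The following computation is formal and is not used in the proofs. Suppose that $\mu=1$ and that $\nu$ is a smooth density close to $1$. With $f=\log\rho_p$ and $L=-\log Z$, the optimal map is $T\approx\mathrm{Id}+\nabla f/k$, and the mass balance reads $m(x,T)=Z\,\nu(T)\det\nabla T$. Taking logarithms gives
\[
\Delta f+\tfrac12|\nabla f|^2+k(\nu-1)\approx kL .
\]
The quadratic term comes from the leak. Since $\sqrt n(\nu_n-1)$ converges to white noise, the rate $k\approx\beta\sqrt n$ leads to~\eqref{equ:kpz}. For $\nu=\nu_n$ this is far from a proof. The map $T$ is piecewise constant, and in dimension three $kL$ diverges like a power of $n$.

We now define the limit. For $V\in C(\T)$ let $\lambda(V)$ be the largest eigenvalue of $2\Delta+V$. It is simple, and we write its positive eigenfunction as $e^{H(V)/2}$ with $\int H(V)=0$. Then $h=H(V)$ solves
\begin{equation}\label{equ:ground}
\Delta h+\tfrac12|\nabla h|^2+V=\lambda(V),
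\end{equation}
and $(\lambda,H):C(\T)\to\R\times C^1(\T)$ is smooth. Fix a smooth, even probability density $\eta$ supported in the unit ball, and let $P_s$ denote convolution with $\eta_s=s^{-d}\eta(\cdot/s)$. Let $\xi$ be white noise on $\T$ with its spatial mean removed.

\begin{proposition}[Renormalized ground state]\label{pro:anderson}
For $\beta>0$ there are constants $c_\varepsilon$ such that $(\lambda(\beta P_\varepsilon\xi)-c_\varepsilon,\,H(\beta P_\varepsilon\xi))$ converges in probability in $\R\times C(\T)$, as $\varepsilon\to0$, to a limit $(\lambda_\beta,h_\beta)$.
\end{proposition}

We put $\Psi_\beta=e^{h_\beta/2}/\|e^{h_\beta/2}\|_{L^2}$. The pair $(\lambda_\beta,\Psi_\beta)$ is the principal eigenpair of the Anderson Hamiltonian $2\Delta+\beta\xi$, whose construction as a limit of mollified operators is due to~\cite{AC,GUZ,Lab}. The eigenvalue is defined up to a deterministic additive constant. We do not use these constructions, because our argument proves Proposition~\ref{pro:anderson} along the way.

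\section{The scaling limit of non-conservative optimal transport}\label{sec:main}

We state the main result in Section~\ref{sec:statement}. Sections~\ref{sec:linear} and~\ref{sec:response} describe how the prices respond to a change of the data, and Section~\ref{sec:resample} applies this to the resampling of one point. Section~\ref{sec:high} treats the high frequencies of the noise. Section~\ref{sec:low} adds the low frequencies and completes the proof.

\subsection{The main result}\label{sec:statement}

Let $X_1,\dots,X_n$ be independent and uniform on $\T$, and let $\nu_n=\frac1n\sum_i\delta_{X_i}$. Consider Problem~\ref{prob} for $\mu=1$, $\nu=\nu_n$ and $k=k_n$. It is feasible, since the product plan is admissible. Let $Z_n$ be the optimal yield, and let $\rho_n$ be the price function of a measurably chosen optimal price vector.

\begin{theorem}[Scaling limit]\label{the:main}
Let $d\in\{2,3\}$, let Assumption~\ref{asu:M} hold, and let $k_n/\sqrt n\to\beta\in(0,\infty)$.
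\begin{enumerate}
\item[(i)] Let $\vartheta<1/d$. With probability tending to one, the optimal plan and the optimal price vector are unique, and the plan is induced by a map $T_n$ with $|T_n(x)-x|\le n^{-\vartheta}$ for all $x$.
\item[(ii)] There are deterministic constants $b_n$ such that, for every $0<\alpha<2-d/2$,
\[
\big(\sqrt n(\nu_n-1),\ \rho_n,\ k_n(1-Z_n)-b_n\big)\ \longrightarrow\ \big(\xi,\ \Psi_\beta^2,\ \lambda_\beta\big)
\]
in law in $H^{-2}(\T)\times C^\alpha(\T)\times\R$.
\end{enumerate}
\end{theorem}

\begin{remark}[Size of the renormalization]
Half of the torus is at distance at least $C^{-1}n^{-1/d}$ from the sample, so $k_n(1-Z_n)\ge C^{-1}n^{1-2/d}$. Together with~(i), this gives $b_n=n^{1/3+o(1)}$ for $d=3$. The theorem describes the term of order one on top of this divergence.
\end{remark}

The main idea is to avoid the nonlinear equation and to work with its derivative with respect to the noise. That derivative is the Green function of $\dv(e^h\nabla\,\cdot)$. It makes sense for every continuous $h$ and contains no renormalization. We show that the transport problem has asymptotically the same derivative. The increments of a stationary field have mean zero, so an Efron--Stein inequality bounds them by this derivative. After the low frequencies of the noise have been removed, the bound is a contraction, because the Green function is square integrable for $d<4$.

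\paragraph{Notation.}
Fix $\alpha\in(0,2-d/2)$ and set
\[
\kappa=\frac{2-d/2-\alpha}{10},\qquad\gamma=\alpha+\frac\kappa2,\qquad\iota=\frac{\alpha\kappa}{4(\alpha+\kappa+d)},\qquad q=\frac{4d}\kappa .
\]
A weighted geometric mean gives
\begin{equation}\label{equ:interp}
\min(s^{\alpha+\kappa},\,s^{-d}t^{\alpha/2})\le s^\gamma t^\iota\qquad(s,t>0).
\end{equation}
We consider all rates $k$ with $\beta_k:=k/\sqrt n\le2\beta$ and use the length $r=k^{-1/(2-\alpha)}$. Then
\begin{equation}\label{equ:scales}
kr^2=r^\alpha,\qquad nr^d=\beta_k^{-2}r^{-20\kappa}.
\end{equation}
Constants $C$ may depend on $d,M,\beta,\alpha,\eta$. The symbol $o(1)$ refers to $k\to\infty$, uniformly in $n$. We use the translation invariant seminorm
\[
\|u\|^q=\iint_{\T\times\T}\frac{|u(x)-u(x')|^q}{|x-x'|^{2d+\alpha q}}\,dx\,dx' .
\]
It lies between two H\"older seminorms, $C^{-1}[u]_\alpha\le\|u\|\le C[u]_\gamma$, where the first bound is Morrey's inequality~\cite[Theorem 8.2]{DPV}. Consequently, if $\int u=0$,
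\begin{equation}\label{equ:half}
\|u\|_{C^{\alpha/2}}\le C\|P_ru\|+Cr^{\alpha/2}[u]_\alpha .
\end{equation}
For $0<s\le1$, an \emph{$s$-atom at $x$} is a function $g$ on $\T$ that is supported in $B_s(x)$ and satisfies $|g|\le s^{-d}$ and $\int g=0$. For a continuous function $u$ with values in a Euclidean space,
\begin{equation}\label{equ:atoms}
[P_ru]_\gamma\le C\sup\{s^{-\gamma}|\langle g,u\rangle| \ :\ s\ge r,\ g\text{ an $s$-atom}\}.
\end{equation}
Indeed, if $|x-x'|\le r$, then $\eta_r(\cdot-x)-\eta_r(\cdot-x')$ is $C|x-x'|/r$ times a $2r$-atom. Otherwise we telescope over the dyadic scales between $r$ and $|x-x'|$. Letting $r\to0$ gives the same bound for $[u]_\gamma$, with all $s>0$ on the right.

\subsection{The semi-discrete problem and its linearization}\label{sec:linear}

Until the last step of the proof we assume that $\Theta(z)=-\log M(k|z|^2/2)$ is $C^2$ on $\R^d$ and that
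\begin{equation}\label{equ:convex}
\tfrac12I\le k^{-1}\nabla^2\Theta\le2I,\qquad k^{-1}\nabla^2\Theta(z)=I+O(k|z|^2).
\end{equation}
We lift the sites to a periodic subset of $\R^d$. Functions on the sites are periodic, and sums over $i$ run over one period. With $f_i=\log p_i$ we have
\[
f(x):=\log\rho_p(x)=\max_i\big(f_i-\Theta(x-y_i)\big),
\]
where the maximum is over all lifted sites, each of which has its own cell. The function $f$ is $2k$-Lipschitz, and $f+k|x|^2$ is convex. Two cells meet in a \emph{facet} $F_{ij}=C_i\cap C_j$, which lies in a $C^2$ hypersurface.

\begin{lemma}[Solution of Problem~\ref{prob}]\label{lem:exist}
For every pair $(\mu,\nu)$ there is a price vector as in Lemma~\ref{lem:verify}. Scale it so that $\int f=0$. Then the \emph{potential} $f\in C(\T)$ and the number $L=-\log Z$ depend continuously on $k$, on $\mu$ and on the masses, also as one mass tends to zero.
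\end{lemma}

We call $p$ \emph{generic} if the set of points lying in three cells is $\cH^{d-1}$-null. In that case put $\bb=\nabla f/k$. Its jump across $F_{ij}$ from $C_i$ to $C_j$ is $\ell\bn$, where $\bn$ is the unit normal and $\frac12\le\ell/|y_i-y_j|\le2$. Define a measure $\sigma$ on the facets, and a gradient of functions $v=(v_i)$ on the sites, by
\[
\sigma=\ell\,\cH^{d-1},\qquad \ns v=\frac{v_j-v_i}{\ell}\,\bn\quad\text{on }F_{ij}.
\]
Let $\bar v$ be the function equal to $v_i$ on $C_i$. In the sense of distributions,
\begin{equation}\label{equ:identities}
\nabla\bar v=(\ns v)\,\sigma,\qquad\nabla\bb=(\bn\otimes\bn)\,\sigma-Q\,dx\quad\text{with }\tfrac12I\le Q\le2I .
\end{equation}
Finally, put
\[
a=e^f\mu,\qquad\cE(v,w)=\int_\T a\,\ns v\cdot\ns w\,d\sigma .
\]
If all cells have positive volume, then by~\eqref{equ:identities} the kernel of $\cE$ consists of the constants. So for bounded $g$ with $\int g=0$ there is a unique $v=v^g$ with
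\begin{equation}\label{equ:discrete}
\cE(v,w)=\langle g,\bar w\rangle\quad\text{for all }w,\qquad\int a\bar v=0 .
\end{equation}

\begin{lemma}[Linearization]\label{lem:linear}
Let $(\mu_t,\nu_t)_{t\in[0,1]}$ be an affine path with fixed sites and non-negative masses. Add a vector $\mathbf e>0$ to the masses. For almost every $\mathbf e$, the solution is Lipschitz in $t$. For almost every $t$ it is generic and satisfies, for all bounded $g$ with $\int g=0$,
\begin{align}
\frac d{dt}\langle g,f\rangle&=k\sum_ie^{f_i-L}v^g_i\,\dot\nu_i-k\int e^f\,\bar v^g\,\dot\mu,\label{equ:fdot}\\
\dot L\int a&=\sum_ie^{f_i-L}\,\dot\nu_i-\int e^f\dot\mu .\label{equ:Ldot}
\end{align}
\end{lemma}

The proofs of both lemmas are given in Appendix~\ref{app:linear}. We use Lemma~\ref{lem:linear} only to bound increments, under conditions that are open in the data. By Lemma~\ref{lem:exist} we can let $\mathbf e\to0$ after integrating in $t$, so we omit $\mathbf e$ from now on.

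\subsection{Response estimates}\label{sec:response}

For $h\in C(\T)$ and bounded $g$ with $\int g=0$, define
\[
\cR_g[h]=e^hU,\qquad\text{where}\quad-\dv(e^h\nabla U)=g,\quad\int e^hU=0 .
\]
Differentiating~\eqref{equ:ground} gives $-\dv(e^h\nabla\dot h)=e^h(\dot V-\dot\lambda)$. Therefore the counterparts of~\eqref{equ:fdot} and~\eqref{equ:Ldot} for $h=H(V)$ are
\begin{equation}\label{equ:hdot}
\frac d{dt}\langle g,h\rangle=\int\cR_g[h]\,\dot V,\qquad\dot\lambda\int e^h=\int e^h\dot V .
\end{equation}
Write $\|\phi\|_{(s)}=s^{-\alpha-\kappa}\|\phi\|_{L^2}+s^d\|\phi\|_{C^{\alpha/2}}$. By~\eqref{equ:interp},
\begin{equation}\label{equ:highpass}
\|(1-P_t)\phi\|_{L^2}\le Cs^\gamma t^\iota\|\phi\|_{(s)} .
\end{equation}

\begin{lemma}[Continuum response]\label{lem:continuum}
If $\|h\|_{C^\alpha},\|h'\|_{C^\alpha}\le K$ and $g$ is an $s$-atom, then
\[
\|\cR_g[h]\|_{(s)}\le C_K,\qquad\|\cR_g[h]-\cR_g[h']\|_{(s)}\le C_K\|h-h'\|_{C^{\alpha/2}} .
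\]
\end{lemma}

\begin{proof}
Define $\bar q$ by $1-d/\bar q=\alpha+\kappa$. Then $W^{1,\bar q}\subset C^{\alpha+\kappa}$, and $L^2\subset W^{-1,\bar q}$ because $\alpha+\kappa<2-d/2$. For continuous $h$, the operator $-\dv(e^h\nabla\,\cdot)$ is an isomorphism between the mean-zero subspaces of $W^{1,\bar q}$ and $W^{-1,\bar q}$, by Calder\'on--Zygmund theory~\cite[Chapter 7]{GM}. Its inverse $\cG_h$ depends smoothly on $h\in C(\T)$. Hence it is bounded and Lipschitz on the compact convex set $\{\|h\|_{C^\alpha}\le K\}$. Since $U$ is $\cG_hg$ minus its $e^h$-weighted mean, the H\"older bounds follow. The $L^2$ bounds follow by duality from
\[
\langle\cR_g[h],W\rangle=\Big\langle g,\ \cG_h\Big(e^hW-e^h\frac{\int e^hW}{\int e^h}\Big)\Big\rangle
\]
and $|\langle g,u\rangle|\le Cs^{\alpha+\kappa}[u]_{\alpha+\kappa}$.
\end{proof}

\begin{definition}[Regular pairs]
The pair $(\mu,\nu)$ is \emph{$\Lambda$-regular} if $\|\mu-1\|_{C^1}+|\nu(\T)-1|<n^{-1/5}$, all masses but at most one exceed $1/(2n)$, and the potential satisfies $\|P_rf\|<\Lambda$.
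\end{definition}

\begin{proposition}[Discrete response]\label{pro:response}
Fix $\Lambda$. For large $k$ the following holds uniformly over all $\Lambda$-regular pairs, with constants depending on $\Lambda$. In (ii) and (iii) we assume that the solution is generic.
\begin{enumerate}
\item[(i)] We have $C_i\subset B_{Cr}(y_i)$, $\|f\|_{C^\alpha}\le C$, and $|L|+\max_i|f_i-f(y_i)|=o(1)$.
\item[(ii)] If $g$ is an $s$-atom at $x$ with $s\ge r$, then for all $i$ and $y\in C_i\cup\{y_i\}$,
\[
\beta_k|v^g_i|\le Cs^{\alpha+\kappa}\,(r+|x-y|)^{\kappa-d/2}.
\]
\item[(iii)] If $g$ is bounded and $\int g=0$, then for all $i$ and $y\in C_i\cup\{y_i\}$,
\[
\beta_k\big|e^{f(y)}v^g_i-\cR_g[f](y)\big|\le o(1)\|g\|_\infty .
\]
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:response}. The bound in (ii) is square integrable in $y$. Part (iii) says that the cells conduct like the continuum with coefficient $e^f$, whatever their shapes are. The reason is the exact identity $\nabla\bar v=(\ns v)\sigma$.

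\subsection{Resampling one point}\label{sec:resample}

Let $X_1',\dots,X_n'$ be an independent copy of the sample, with empirical measure $\nu_n'$. For a function $Y$ of the sample, let $Y^{(i)}$ be its value after replacing $X_i$ by $X_i'$. Put $D_iY=Y^{(i)}-Y$ and $|DY|^2=\sum_i|D_iY|^2$. For a random function $u$ on $\T$, define $\cB(u)$ like $\|u\|$, with $|D(u(x)-u(x'))|$ in place of $|u(x)-u(x')|$.

For bounded $Y$ and $j\ge2$ one has $\E|Y-\E Y|^j\le C_j\E|DY|^j$, see~\cite[Theorem 2]{BBLM}. The case $j=2$ is the Efron--Stein inequality. Call $u$ \emph{stationary} if translating all sample points translates $u$. Then $u(x)-u(x')$ has mean zero, and so
\begin{equation}\label{equ:poincare}
\E\|u\|^q\le C\,\E\,\cB(u)^q\qquad\text{for stationary $u$ with $\|u\|$ bounded.}
\end{equation}
We also use two pointwise rules. For scalar $Y$,
\begin{equation}\label{equ:rules}
\cB(Yu)\le\max_i|Y^{(i)}|\,\cB(u)+|DY|\,\|u\|,\qquad\big|D\|u\|^q\big|\le q\big(\|u\|+\cB(u)\big)^{q-1}\cB(u).
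\end{equation}
The second follows from $\big||z+z'|^q-|z|^q\big|\le q(|z|+|z'|)^{q-1}|z'|$ and the inequalities of Minkowski and H\"older.

Fix two scales $0<\varepsilon<\tau<1$. We remove the low frequencies of the noise by taking $P_\tau\nu_n$ as the source. Let $f$ and $L$ belong to the pair $(P_\tau\nu_n,\nu_n)$, and put
\begin{gather*}
V=k(P_\varepsilon-P_\tau)\nu_n,\qquad h=H(V),\qquad u=P_r(f-h),\qquad G=kL-\lambda(V),\\
\theta=\tau^\iota,\qquad\delta=(\varepsilon/\tau)^\iota,\qquad N^q=\|P_rf\|^q+\|h\|^q,\qquad S^q=\delta^q+\|u\|^q .
\end{gather*}
Let $\Omega_n$ be the event that both $\nu_n$ and $\nu_n'$ are within $W_1$-distance $n^{-1/4}$ of Lebesgue measure, and give mass at most $Ct^d$ to every ball of radius $t\ge k_n^{-1/(2-\alpha)}$. Then $\PP(\Omega_n^c)$ decays faster than any power of $n$. For the first condition this follows from $\E W_1(\nu_n,1)\le Cn^{-1/3}$, see~\cite{FG}, and McDiarmid's inequality. For the second it follows from~\eqref{equ:scales} and Chernoff's bound.

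\begin{lemma}[Resampling]\label{lem:resample}
There is $k_0=k_0(\tau,\varepsilon)$ such that the following holds on $\Omega_n$ for $k_0\le k\le k_n$. If $N>3$, then $N^{(i)}>2$ for all $i$. If $N\le3$, then
\[
\cB(P_rf)+\cB(h)\le C\theta,\qquad\cB(u)\le C\theta S,\qquad|DG|\le CS,
\]
where $C$ does not depend on $\tau$ or $\varepsilon$.
\end{lemma}

\begin{proof}
In this proof $o(1)$ may depend on $\tau$ and $\varepsilon$. We lower the mass at $y=X_i$ linearly to zero and then raise the mass at $y=X_i'$ to $1/n$. Along this path $\nu_t$ we use the source $P_\tau\nu_t$ and $V_t=k(P_\varepsilon-P_\tau)\nu_t$. The pairs are $4$-regular as long as $N<4$. Let $g$ be an $s$-atom at $x$. By~\eqref{equ:fdot}, \eqref{equ:hdot}, Proposition~\ref{pro:response}(ii) and Lemma~\ref{lem:continuum},
\begin{equation}\label{equ:step}
\Big|\frac d{dt}\langle g,f\rangle\Big|\le\frac{Cs^{\alpha+\kappa}}{\sqrt n}(r+|x-y|)^{\kappa-d/2}\quad(s\ge r),\qquad\Big|\frac d{dt}\langle g,h\rangle\Big|\le\frac{C_\varepsilon s^{\alpha+\kappa}}{\sqrt n}.
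\end{equation}
Here we used that $P_\tau w\le Cw$ for $w=(r+|\cdot|)^{\kappa-d/2}$, uniformly in $\tau$. Since $nr^d\to\infty$, both bounds are $o(1)s^\gamma$. By~\eqref{equ:atoms} and continuity, if $N\le3$ at one end of the path, then $P_rf$ and $h$ move by $o(1)$ in $\|\cdot\|$ along the whole path. This proves the first claim.

Now let $N\le3$. Summing the squares of~\eqref{equ:step} over $i$ and using the bound on the masses of balls gives
\begin{equation}\label{equ:crude}
|D\langle g,f\rangle|^2\le Cs^{2\alpha+2\kappa}\int(r+|x-y|)^{2\kappa-d}\,(\nu_n+\nu_n')(dy)\le Cs^{2\alpha+2\kappa}\qquad(s\ge r).
\end{equation}
By~\eqref{equ:half}, $f$ also moves by $o(1)$ in $C^{\alpha/2}$. Put $\phi=(1-P_\tau)\cR_g[f]$ and $\tilde\phi=(P_\varepsilon-P_\tau)\cR_g[h]$. Proposition~\ref{pro:response}(i),(iii) and Lemma~\ref{lem:continuum} yield
\begin{align*}
\sqrt n\,D_i\langle g,f\rangle&=\beta_k\big(\phi(X_i')-\phi(X_i)\big)+o(1)s^{-d},\\
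\sqrt n\,D_i\langle g,h\rangle&=\beta_k\big(\tilde\phi(X_i')-\tilde\phi(X_i)\big)+o(1)s^{\alpha+\kappa}.
\end{align*}
On $\Omega_n$ every function $w$ satisfies $\|w\|_{L^2(\nu_n+\nu_n')}\le2\|w\|_{L^2}+o(1)\|w\|_{C^{\alpha/2}}$. Moreover $\|\tilde\phi\|_{C^1}\le C_\varepsilon s^{\alpha+\kappa}$. Hence
\begin{align*}
|D\langle g,h\rangle|&\le C\|\tilde\phi\|_{L^2}+o(1)s^{\alpha+\kappa},\\
|D\langle g,f\rangle|&\le C\|\phi\|_{L^2}+o(1)s^{-d},\\
|D\langle g,f-h\rangle|&\le C\|\phi-\tilde\phi\|_{L^2}+o(1)s^{-d}.
\end{align*}
For $s\ge r$ the left-hand sides are also at most $Cs^{\alpha+\kappa}$, by~\eqref{equ:crude} and Lemma~\ref{lem:continuum}. So by~\eqref{equ:interp} the errors $o(1)s^{-d}$ can be replaced by $o(1)s^\gamma$. Next,
\[
\phi-\tilde\phi=(1-P_\tau)(\cR_g[f]-\cR_g[h])+(1-P_\varepsilon)\cR_g[h],
\]
and $\|f-h\|_{C^{\alpha/2}}\le CS$ for large $k$ by~\eqref{equ:half}. Since $\varepsilon^\iota=\theta\delta$, Lemma~\ref{lem:continuum} and~\eqref{equ:highpass} give
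\[
\|\phi\|_{L^2}+\|\tilde\phi\|_{L^2}\le C\theta s^\gamma,\qquad\|\phi-\tilde\phi\|_{L^2}\le C\theta Ss^\gamma .
\]
The bounds on $\cB$ now follow from~\eqref{equ:atoms}. Finally, by~\eqref{equ:Ldot}, \eqref{equ:hdot} and Proposition~\ref{pro:response}(i), along the path
\[
\pm\sqrt n\,\dot G=\beta_k\,\frac{(1-P_\tau)e^f(y)}{\int e^f}-\beta_k\,\frac{(P_\varepsilon-P_\tau)e^h(y)}{\int e^h}+o(1).
\]
This is bounded by $C(\|f-h\|_\infty+\varepsilon^\alpha)+o(1)\le CS$, so $|DG|\le CS$.
\end{proof}

\subsection{High frequencies: tightness and uniqueness}\label{sec:high}

\begin{proposition}\label{pro:high}
Let $\tau$ be small and $0<\varepsilon<\tau$. For $k=k_n$ and all large $n$, with probability at least $1-C\theta^2$,
\[
N\le1,\qquad\|u\|\le\delta,\qquad|G-b|\le2\delta/\theta ,
\]
where $b$ is a median of $G$ and $C$ does not depend on $\tau$ or $\varepsilon$.
\end{proposition}

Lemma~\ref{lem:resample} gives information only where $N$ is already bounded. We therefore use a cutoff, together with a continuity argument in the leak rate.

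\begin{proof}[Proof of Proposition~\ref{pro:high}]
All quantities to which we apply~\eqref{equ:poincare} or the Efron--Stein inequality are bounded by $2$, in seminorm or in absolute value. So $\Omega_n^c$ contributes at most $Cn^q\PP(\Omega_n^c)$ to the right-hand sides, which is less than $\theta^q$ for large $n$. We thus estimate $D$ and $\cB$ on $\Omega_n$ only.

\emph{Step 1: $N$ is small.} Let $k_0\le k\le k_n$ and $\zeta=\min\{1,(2-N^q)_+\}$. If $N>3$, then $\zeta$ and all $\zeta^{(i)}$ vanish. So Lemma~\ref{lem:resample} and~\eqref{equ:rules} give $|D\zeta|+\cB(\zeta P_rf)+\cB(\zeta h)\le C\theta$. The fields $\zeta P_rf$ and $\zeta h$ are stationary. Therefore
\begin{equation}\label{equ:dichotomy}
\Var\zeta\le C\theta^2,\qquad\E(\zeta N)^q\le C\theta^q .
\end{equation}
For small $\theta$ this excludes $\E\zeta=\frac12$. Indeed, in that case $\frac14<\zeta<\frac34$ with probability at least $\frac12$. On this event $N>1$, which contradicts the second bound.

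We claim that $\E\zeta\to1$ as $n\to\infty$ for the fixed rate $k=k_0$. On $\Omega_n$ we have $V\to0$ and $\mu=P_\tau\nu_n\to1$ uniformly, so $\|h\|\to0$. Since $f_i\le f(y_i)$ and $f$ is $2k_0$-Lipschitz, Lemma~\ref{lem:verify} gives
\[
\int m(x,T(x))\,d\mu=Z\ge\frac{\int e^f\,d\mu}{\int e^f\,d\nu_n}\longrightarrow1 .
\]
Thus $T\to\mathrm{Id}$ in measure, $\nabla f\to0$ in $L^2$, and $\|P_rf\|\to0$. This proves the claim.

For fixed $n$, the expectation $\E\zeta$ is continuous in $k$ by Lemma~\ref{lem:exist}. Hence $\E\zeta>\frac12$ at $k=k_n$. Now~\eqref{equ:dichotomy} gives $\PP(\zeta<\frac14)\le C\theta^2$ and $\PP(\zeta\ge\frac14,\,N>1)\le C\theta^q$. Hence $\PP(N>1)\le C\theta^2$.

\emph{Step 2: $u$ is small.} On $\{N\le3\}$, Lemma~\ref{lem:resample} and~\eqref{equ:rules} give $|DS^q|\le C\theta S^q$. For small $\theta$ it follows that $\frac12\le S^{(i)}/S\le2$ and $|D\log S|\le C\theta$. By~\eqref{equ:rules}, the stationary field $\zeta u/S$ satisfies $\cB(\zeta u/S)\le C\theta$. Hence $\E\|\zeta u/S\|^q\le C\theta^q$. On the event $\{N\le1,\ \|u\|>\delta\}$ we have $\|\zeta u/S\|^q\ge\frac12$. So this event has probability at most $C\theta^q$.

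\emph{Step 3: $G$ is concentrated.} Let $Y=\zeta\min\{1,\theta(G-b)_+/S\}$. On $\{N\le3\}$,
\[
|DY|\le|D\zeta|+2\theta|DG|/S+|D\log S|\le C\theta,
\]
and $DY=0$ otherwise. Since $Y=0$ with probability at least $\frac12$, we get $\E Y^2\le2\Var Y\le C\theta^2$. If $N\le1$, $\|u\|\le\delta$ and $G-b>2\delta/\theta$, then $Y=1$. The same argument applies to $b-G$.
\end{proof}

\subsection{Low frequencies and proof of the main result}\label{sec:low}

Let $k=k_n$. Let $f_n$ and $L_n$ belong to the pair $(1,\nu_n)$, and put $V_{n,\varepsilon}=k_nP_\varepsilon(\nu_n-1)$.

\begin{proposition}[Comparison]\label{pro:compare}
For every $\omega>0$ there are $\Lambda$ and $\varepsilon_0>0$ with the following property. For $\varepsilon<\varepsilon_0$ there are constants $b_{n,\varepsilon}$ such that, for large $n$ and with probability at least $1-\omega$, the pair $(1,\nu_n)$ is $\Lambda$-regular and
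\[
\|f_n-H(V_{n,\varepsilon})\|_\infty+|k_nL_n-\lambda(V_{n,\varepsilon})-b_{n,\varepsilon}|\le\omega .
\]
\end{proposition}

\begin{proof}
Fix $\tau$ so that the event of Proposition~\ref{pro:high} has probability at least $1-\omega/2$. The functions $W=V_{n,\tau}$ are tight in $C(\T)$. Choose $K$ with $\PP(\|W\|_\infty\le K,\ \Omega_n)\ge1-\omega/2$ for large $n$, and work on the intersection of these events. For $t\in[0,1]$ let
\[
\mu_t=(1-t)P_\tau\nu_n+t,\qquad V_t=V+tW .
\]
Define $f_t,h_t,u_t,G_t$ from $(\mu_t,\nu_n)$ and $V_t$ as in Section~\ref{sec:resample}. Then $-k\dot\mu=\dot V=W$, $\mu_1=1$ and $V_1=V_{n,\varepsilon}$.

The positive function $w=e^{(h_t-h_0)/2}$ solves
\[
2\dv(e^{h_0}\nabla w)=\big(\lambda(V_t)-\lambda(V_0)-tW\big)e^{h_0}w .
\]
The bracket is bounded by $2K$, and $\|h_0\|\le1$. Harnack's inequality and the gradient estimate for H\"older coefficients~\cite[Theorems 8.20 and 8.32]{GT} give $|\nabla\log w|\le C_K$. So there is $\Lambda$, independent of $\varepsilon$ and $n$, with $\|h_t\|\le\Lambda-1$ for all $t$.

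As long as $\|u_t\|<1$, the pair $(\mu_t,\nu_n)$ is therefore $\Lambda$-regular. For an $s$-atom $g$ with $s\ge r$,
\[
\frac d{dt}\langle g,f_t-h_t\rangle=\int\big(e^{f_t}\bar v^g-\cR_g[f_t]\big)W+\int\big(\cR_g[f_t]-\cR_g[h_t]\big)W .
\]
Since $\beta_k\to\beta>0$, the first integral is $o(1)s^\gamma$ by Proposition~\ref{pro:response}, Lemma~\ref{lem:continuum} and~\eqref{equ:interp}. The second is at most $C_Ks^\gamma(\|u_t\|+o(1))$ by Lemma~\ref{lem:continuum} and~\eqref{equ:half}. Now~\eqref{equ:atoms} and Gronwall's inequality give $\|u_t\|\le C_K\delta+o(1)$. If $\varepsilon$ is small, this stays below $1$ and so holds up to $t=1$. By~\eqref{equ:Ldot} and~\eqref{equ:hdot},
\[
|\dot G_t|=\Big|\int\Big(\frac{e^{f_t}}{\int e^{f_t}\mu_t}-\frac{e^{h_t}}{\int e^{h_t}}\Big)W\Big|\le C_K\delta+o(1).
\]
As $\delta\to0$ for $\varepsilon\to0$ with $\tau$ fixed, the claim follows with $b_{n,\varepsilon}=b$.
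\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:anderson} and Theorem~\ref{the:main}]
First assume~\eqref{equ:convex}, which holds for instance for $M(t)=e^{-t}$. By the central limit theorem in the Hilbert space $H^{-2}(\T)$, we have $\sqrt n(\nu_n-1)\to\xi$ in law. Jointly with it, $V_{n,\varepsilon}\to\beta P_\varepsilon\xi$ in $C(\T)$ for any finite set of values of $\varepsilon$.

Apply Proposition~\ref{pro:compare} with $\omega<\frac14$ to two values $\varepsilon,\varepsilon'<\varepsilon_0$. The differences $b_{n,\varepsilon}-b_{n,\varepsilon'}$ are bounded, by tightness. Let $n\to\infty$ along a subsequence on which they converge. With probability at least $1-2\omega$, we find that $H(\beta P_\varepsilon\xi)$ and $H(\beta P_{\varepsilon'}\xi)$ are uniformly within $2\omega$, and that $\lambda(\beta P_\varepsilon\xi)-\lambda(\beta P_{\varepsilon'}\xi)$ is within $2\omega$ of a constant. The space of random variables modulo constants is complete under convergence in probability. This proves Proposition~\ref{pro:anderson}.

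Now let $\omega$ and $\varepsilon$ tend to zero sufficiently slowly with $n$, and put $b_n'=b_{n,\varepsilon}+c_\varepsilon$. Then
\[
\big(\sqrt n(\nu_n-1),\,f_n,\,k_nL_n-b_n'\big)\to(\xi,h_\beta,\lambda_\beta)\quad\text{in law in }H^{-2}\times C(\T)\times\R .
\]
By Propositions~\ref{pro:compare} and~\ref{pro:response}(i), the variables $\|f_n\|_{C^\alpha}$ and $r^{-1}\sup|T_n-\mathrm{Id}|$ are tight, and $L_n\to0$ in probability. This holds for every $\alpha<2-d/2$. So the convergence of $f_n$ holds in $C^\alpha$, by compact embedding. Part (i) follows as well, because $r\asymp n^{-1/(4-2\alpha)}$. For (ii), note that $\rho_n=Z_ne^{f_n}/\int e^{f_n}$ and that $b_n'/k_n\to0$. With $b_n=k_n(1-e^{-b_n'/k_n})$, the difference between $k_n(1-Z_n)-b_n$ and $k_nL_n-b_n'$ tends to zero in probability.

It remains to remove~\eqref{equ:convex}. Let $\chi$ be a smooth cutoff that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define $\tilde M$ by
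\[
-\log\tilde M(t)=t-\chi(t/t_0)\big(t+\log M(t)\big).
\]
For small $t_0$ this profile satisfies~\eqref{equ:convex} and equals $M$ on $[0,t_0]$. Consider the solution for $\tilde M$ on the event that $(1,\nu_n)$ is $\Lambda$-regular. For large $n$ the two factors agree on the optimal plan, because $kr^2\to0$. If $k|x-y_i|^2/2>t_0$, then
\[
e^{f_i-f(x)}m(x,y_i)\le e^{C|x-y_i|^\alpha}M(k|x-y_i|^2/2)<1 .
\]
Indeed, below a fixed small distance we use $M(t_0)<1$, and above it we use $M(\infty)=0$. So the same prices produce the same price function, cells and delivered masses for $M$. By Lemma~\ref{lem:verify} the two problems have the same unique solution on this event. Its probability is arbitrarily close to one, which completes the proof.
\end{proof}

\section{Relation to existing results}\label{sec:literature}

We compare Theorem~\ref{the:main} with work on optimal transport in Section~\ref{sec:lit1} and with work on singular equations in Section~\ref{sec:lit2}. We also record where the tools come from.

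\subsection{Relation to non-conservative transport and random matching}\label{sec:lit1}

The framework, its dual problem and the leaky Monge example are from~\cite{KMP}. An algorithm for the discrete problem is developed in~\cite{Sink}. For finite measures, maximizing the yield in prescribed proportions already appears in Kantorovich's work on production planning~\cite{Kan}.

For conservative matching, the linearization was proposed in~\cite{CLPS} and justified at leading order in~\cite{AST}. Goldman and Huesmann~\cite{GH} obtained the Gaussian limit of the displacement for $d=2,3$. The result closest to Theorem~\ref{the:main} is due to Feng and Mordant~\cite{FM}. They show that $n(W_2^2-\E W_2^2)$ converges for $d=2,3$ to a variable in the second Wiener chaos. Formally, this variable is twice the coefficient of $\beta^2$ in the expansion of $\lambda_\beta$. Their proof shows that all Hoeffding components of order above two are negligible. Our limit is not a quadratic functional of the noise, so a different argument is needed. Nonlinear equations with white noise also appear in~\cite{AGGT}, where they determine the leading constant of planar matching with other power costs.

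The graph Laplacian on the cells is the Hessian of semi-discrete transport, see~\cite{KMT}. Feng~\cite{Feng} combines it with a gradual transfer of mass between two points to prove a central limit theorem for $d\ge5$. Section~\ref{sec:resample} uses a similar interpolation. In the appendix we adapt the translation estimate for finite volume schemes~\cite{EGH} and the compactness method of Avellaneda and Lin~\cite{AL}.

\subsection{Relation to singular stochastic PDE}\label{sec:lit2}

The Anderson Hamiltonian was constructed with paracontrolled calculus in~\cite{AC,GUZ} and with regularity structures in~\cite{Lab}. A shorter construction through its quadratic form is given in~\cite{MO}. All of these first renormalize a finite list of polynomials in the noise. In dimension three the eigenvalues have no exponential moments~\cite[Theorem 2]{Lab}, unlike variables in the second chaos.

Theorem~\ref{the:main} is a weak universality result, in the spirit of~\cite{HQ} for the KPZ equation and~\cite{CGP} for the planar parabolic Anderson model. In those works the microscopic model is a heat equation with added terms. Here it is a linear program, and the Laplacian emerges only in the limit.

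Bounding a stationary field by its sensitivity to the noise is a standard idea in stochastic homogenization~\cite{GO}. It was applied to the models of regularity structures in~\cite{LOTT}. In Proposition~\ref{pro:high} we apply it to the solution itself and to the normalized difference of two solutions. We are not aware of an earlier use of this contraction.

\appendix
\section{Proofs of results from Section~\ref{sec:main}}

\subsection{Existence and linearization}\label{app:linear}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
The function $\Phi(p)=\int\rho_p\,d\mu$ is convex and $1$-homogeneous. It is $C^1$ for $p\ne0$, with $\partial_i\Phi=A_i$. The coercive function $\frac12\Phi^2-\sum_ip_i\nu_i$ has a minimizer $p\ne0$ on $\{p\ge0\}$. If $p_i=0$, then $A_i=0$, and raising $p_i$ lowers the value. So $p>0$ and $\Phi(p)A_i=\nu_i$, as required.

The normalized potentials are $2k$-Lipschitz. Since the cells are non-empty, $|f_i-f(y_i)|\le Ck$. So the vectors $(f_i)$ have limit points along any convergent sequence of data. Each limit point solves the limit problem, where a site of vanishing mass has a null cell and can be dropped. Continuity follows from the uniqueness in Lemma~\ref{lem:verify}.
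\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Almost every $p$ is generic. Indeed, on a given tie hypersurface, a third site can tie on a set of positive $\cH^{d-1}$-measure for only countably many values of its price. If two of the three sites are copies of each other, we take their bisector as the hypersurface. Three copies never tie on such a set.

The gradient of $\Theta(\cdot-y_i)-\Theta(\cdot-y_j)$ has length $k\ell$ on $F_{ij}$ and is bounded away from zero. By the coarea formula, $A_i$ is locally Lipschitz, and for almost every $p$ the facet $F_{ij}$ contributes $-e^{-f_i}\int_{F_{ij}}a\,(k\ell)^{-1}d\cH^{d-1}$ to $\partial A_i/\partial f_j$. Adding a constant to all $f_j$ does not change $A_i$. So the derivative of $A_i$ along a variation $v$ of $(f_j)$ satisfies, for almost every $p$,
\begin{equation}\label{equ:hessian}
\sum_ie^{f_i}w_i\,dA_i[v]=k^{-1}\cE(v,w).
\end{equation}
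The Hessian of $\frac12\Phi^2$ in the direction $(p_iv_i)$ is therefore $k^{-1}\Phi\,\cE(v,v)+(\int a\bar v)^2$. By~\eqref{equ:identities} we have $\sigma(\T)\le2d$, so $\cE(v,v)$ controls $|\nabla\bar v|(\T)^2$. By the Poincar\'e inequality in $BV$, the Hessian is uniformly positive near any $p$ whose cells have positive volume. Hence $(p,t)\mapsto(\nabla\frac12\Phi^2,t)$ is locally bi-Lipschitz there and preserves null sets. The assertions on Lipschitz continuity and genericity, and the validity of~\eqref{equ:hessian} for almost every $t$, follow from Fubini's theorem.

Differentiate $A_i=e^{-L}\nu_i$, multiply by $e^{f_i}w_i$ and sum over $i$. Since $e^{f_i-L}\nu_i=\int_{C_i}a$, this gives
\[
k^{-1}\cE\big((\dot f_i),w\big)=\sum_ie^{f_i-L}w_i\dot\nu_i-\int e^f\bar w\,\dot\mu-\dot L\int a\bar w .
\]
The choice $w=1$ gives~\eqref{equ:Ldot}. Since $\dot f=\dot f_i$ a.e.~on $C_i$, the choice $w=v^g$ gives~\eqref{equ:fdot}.
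\end{proof}

\subsection{Elliptic estimates on the cells}\label{app:cells}

In this subsection $p$ is generic, $C_i\subset B_R(y_i)$ for all $i$, and $a$ is a continuous function with $|\log a|\le K$. In particular $|\bb|\le2R$. Constants may depend on $K$. We write $(w)_B$ for the mean of $w$ over $B$, and
\[
E(B)=E(v;B)=\int_B|\ns v|^2\,d\sigma .
\]
We say that $v$ \emph{has source $g$ in} an open ball $B$ if
\begin{equation}\label{equ:site}
\sum_j(v_i-v_j)\int_{F_{ij}}\frac a\ell\,d\cH^{d-1}=\int_{C_i}g\qquad\text{whenever }C_i\subset B,
\end{equation}
where $j$ runs over the neighbors of $i$.

\begin{lemma}\label{lem:cells}
For concentric balls and $s\ge R$ the following holds.
\begin{enumerate}
\item[(a)] $\sigma(B_s)\le Cs^d$. Hence $|\nabla\bar v|(U)\le Cs^{d/2}E(U)^{1/2}$ for $U\subset B_s$.
\item[(b)] $\big(|\bar v-(\bar v)_{B_s}|^{5/2}\big)_{B_s}^{2/5}\le Cs^{1-d/2}E(B_s)^{1/2}$.
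\item[(c)] If $v$ has source $g$ in $B_{5s}$, then for every constant $z$,
\[
E(B_s)\le\frac C{s^2}\int_{B_{5s}}|\bar v-z|^2+\frac{CR^2}{s^2}E(B_{5s})+Cs^{d+2}\|g\|^2_{L^\infty(B_{5s})}.
\]
\item[(d)] Consider a sequence with $R\to0$, $kR^2\to0$, $a\to a_\infty$ uniformly, and $g\to g_\infty$ weakly-$*$ in $L^\infty$. Let $v$ have source $g$ in a fixed ball $B$, with $E(B)$ and $(\bar v)_B$ bounded. Then a subsequence of $\bar v$ converges in $L^2(B)$ to some $U$ with $\int_B|\nabla U|^2\le C\limsup E(B)$ and $-\dv(a_\infty\nabla U)=g_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Test the identity $\sigma=\dv\bb+\operatorname{tr}Q\,dx$ with a cutoff function.

(b) Let $z=|z|e$ and $x,x+z\in B_s$. For almost every $x$, the function $\bb\cdot e$ jumps by $\ell|\bn\cdot e|$ whenever the segment $[x,x+z]$ crosses a facet. By~\eqref{equ:identities} these jumps add up to at most $4R+2|z|$. The Cauchy--Schwarz inequality gives
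\[
|\bar v(x+z)-\bar v(x)|^2\le(4R+2|z|)\sum_{\text{crossings}}\frac{\ell\,|\ns v|^2}{|\bn\cdot e|}.
\]
A surface element $d\cH^{d-1}$ is crossed for a set of $x$ of volume $|z||\bn\cdot e|\,d\cH^{d-1}$. Hence
\begin{equation}\label{equ:translation}
\int_{B_s\cap(B_s-z)}|\bar v(x+z)-\bar v(x)|^2\,dx\le|z|(4R+2|z|)\,E(B_s).
\end{equation}
Integrating against $|z|^{-d-4/5}$ gives $[\bar v]^2_{H^{2/5}(B_s)}\le Cs^{6/5}E(B_s)$. Now (b) follows from the embedding $H^{2/5}\subset L^{5/2}$, valid for $d\le3$, see~\cite[Theorem 6.7]{DPV}.

(c) We may take $z=0$. Let $\chi$ be a cutoff for $B_{2s}$ in $B_{3s}$, and put $\chi_i=\chi(y_i)$. Multiply~\eqref{equ:site} by $\chi_i^2v_i$, sum over $i$, and use
\[
(v_j-v_i)(\chi_j^2v_j-\chi_i^2v_i)=(\chi_jv_j-\chi_iv_i)^2-v_iv_j(\chi_j-\chi_i)^2 .
\]
This gives
\[
E(B_s)\le\frac C{s^2}\int_{B_{4s}}(v_i^2+v_j^2)\,d\sigma+C\int_{B_{4s}}|g\bar v| .
\]
Now let $\chi$ be a cutoff for $B_{4s}$ in $B_{5s}$. The divergence of $\chi^2\bar v^2\bb$ has total mass zero. Inside the cells it is bounded by $C\bar v^2$. On a facet, its density with respect to $\sigma$ is $\frac12\chi^2(v_i^2+v_j^2)$, up to an error of at most $2R\chi^2|v_i+v_j||\ns v|$. Young's inequality gives
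\[
\int_{B_{4s}}(v_i^2+v_j^2)\,d\sigma\le C\int_{B_{5s}}\bar v^2+CR^2E(B_{5s}),
\]
and (c) follows.

(d) Compactness follows from the $H^{2/5}$ bound, and the bound on $\nabla U$ follows from~\eqref{equ:translation}. Let $\chi\in C_c^\infty(B)$. By~\eqref{equ:convex} we have $y_j-y_i=\ell(\bn+O(kR^2))$ on $F_{ij}$. Hence $\ns\chi-(\nabla\chi\cdot\bn)\bn\to0$ uniformly. By~\eqref{equ:identities} and (a),
\[
\int g\bar\chi=\int a\,\ns v\cdot\ns\chi\,d\sigma=\int a\,\nabla\chi\cdot d(\nabla\bar v)+o(1).
\]
The measures $\nabla\bar v$ are bounded and converge weakly to $\nabla U$, so we can pass to the limit.
\end{proof}

\begin{lemma}[Energy decay]\label{lem:decay}
Let $\|\log a\|_{C^\alpha}\le K$, and let $kR^2$ be small depending on $K$. If $v$ has source $g$ in $B_t$ and $R\le s\le t\le1$, then
\[
E(B_s)\le C(s/t)^{d-2\kappa}\tilde E(t),\qquad\text{where }\tilde E(t)=E(B_t)+t^{d+2}\|g\|^2_{L^\infty(B_t)} .
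\]
\end{lemma}

\begin{proof}
We claim that there is $s_0\in(0,\frac1{10})$ such that $\tilde E(s_0t)\le s_0^{d-2\kappa}\tilde E(t)$ whenever $t$, $R/t$ and $kR^2$ are small enough. Take any sequence along which these three quantities tend to zero. Rescale it so that $t=1$, which leaves $kR^2$ unchanged, and normalize $\tilde E(1)=1$ and $(\bar v)_{B_1}=0$. By Lemma~\ref{lem:cells}(d), a subsequence of $\bar v$ converges to a solution of $-a_\infty\Delta U=g_\infty$ with constant $a_\infty$ and $|g_\infty|\le1$. Thus $|\nabla U|\le C$ on $B_{1/2}$. Lemma~\ref{lem:cells}(c) gives $\limsup\tilde E(s_0)\le Cs_0^d$ along this subsequence, with $C$ independent of $s_0$. The claim follows by contradiction once $Cs_0^{2\kappa}<1$. Iterating it proves the lemma, since scales comparable to $1$ or to $R$ cost only a constant.
\end{proof}

\subsection{The discrete response}\label{app:response}

\begin{proof}[Proof of Proposition~\ref{pro:response}]
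\emph{Step 1: Part (i).} Fix $x_0\in C_i$. The function $w=f+k|\cdot-x_0|^2-P_rf(x_0)$ is convex. Since $[P_rf]_\alpha\le C$ and $r^\alpha=kr^2$, we have $|P_rw|\le J:=Ckr^2$ on $B_4'=B_{4r}(x_0)$. Jensen's inequality gives $w\le J$ on $B_4'$, and there is $x_1\in B_r(x_0)$ with $w(x_1)\ge-J$. By convexity, $w(x)\ge2w(x_1)-w(2x_1-x)\ge-3J$ on $B_{2r}(x_0)$. So all subgradients of $w$ at $x_0$ are bounded by $Ckr$. One of them is $-\nabla\Theta(x_0-y_i)$, and hence $|x_0-y_i|\le Cr$. It follows that $|\nabla f|\le Ckr=Cr^{\alpha-1}$ and $|f-P_rf|\le Cr^\alpha$, which gives $\|f\|_{C^\alpha}\le C$. The remaining claims follow from $f_i=f(x_0)+\Theta(x_0-y_i)$ and $Z\nu(\T)=\int m(x,T(x))\,d\mu$.

Thus Appendix~\ref{app:cells} applies with $R=Cr$. All cells but at most one have volume at least $1/(4n)$. In (ii) we may assume $s\ge R$, at the cost of a constant. Write $v=v^g$.

\emph{Step 2: Energy away from the atom.} By Lemma~\ref{lem:cells}(b), every $w$ satisfies $|\langle g,\bar w\rangle|\le Cs^{1-d/2}E(w;B_s(x))^{1/2}$. The choice $w=v$ gives $E(v;\T)\le Cs^{2-d}$. For $s\le t\le\frac14$ put $I=E(v;\T\setminus B_t(x))$, and let $w$ solve
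\[
\cE(w,w')=\int_{\T\setminus B_t(x)}\ns v\cdot\ns w'\,d\sigma\qquad\text{for all }w' .
\]
Then $E(w;\T)\le CI$, and $w$ has source zero in $B_t(x)$. By Lemma~\ref{lem:decay},
\[
I=\cE(w,v)=\langle g,\bar w\rangle\le Cs^{1-d/2}(s/t)^{d/2-\kappa}I^{1/2}.
\]
So for all $t\ge s$,
\begin{equation}\label{equ:exterior}
E(v;\T\setminus B_t(x))\le Cs^{2-2\kappa}t^{2\kappa-d}.
\end{equation}

\emph{Step 3: Local averages.} Fix $y$ and put $\varrho=s+|x-y|$. We apply Lemma~\ref{lem:decay} in $B_{\varrho/8}(y)$. If $|x-y|\ge2s$, then $g$ vanishes there and we use~\eqref{equ:exterior}. Otherwise, and also if $\varrho/8<R$, we use the bound on $E(v;\T)$. In all cases
\begin{equation}\label{equ:local}
E(v;B_t(y))^{1/2}\le Ct^{d/2-\kappa}s^{1-\kappa}\varrho^{2\kappa-d}\qquad\text{for }R\le t\le\max(R,\varrho/8).
\end{equation}
For larger $t$ we have $B_t(y)\subset B_{9t}(x)$. Summing~\eqref{equ:exterior} over dyadic annuli around $x$, with Lemma~\ref{lem:cells}(a), then gives $|\nabla\bar v|(B_t(y))\le Cs^{1-\kappa}t^\kappa$. In particular $|\int\bar v|\le Cs^{1-\kappa}$, because $\int a\bar v=0$. The Poincar\'e inequality in $BV$, summed over dyadic $t\in[R,2]$, yields
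\begin{equation}\label{equ:average}
|(\bar v)_{B_R(y)}|\le Cs^{1-\kappa}+C\sum_tt^{1-d}|\nabla\bar v|(B_t(y))\le Cs^{1-\kappa}\varrho^{1+\kappa-d}\le Cs^{\alpha+\kappa}\varrho^{\kappa-d/2}.
\end{equation}
The last step uses $s\le\varrho$, $d\ge2$ and $2-d/2=\alpha+10\kappa$.

\emph{Step 4: Part (ii).} Let $y=y_i$ and $|C_i|\ge1/(4n)$. By~\eqref{equ:scales} we have $\beta_k(nR^d)^{2/5}\le Cr^{-8\kappa}$. So Lemma~\ref{lem:cells}(b) and~\eqref{equ:local} give
\begin{equation}\label{equ:point}
\beta_k|v_i-(\bar v)_{B_R(y)}|\le C\beta_k(nR^d)^{2/5}R^{1-\kappa}s^{1-\kappa}\varrho^{2\kappa-d}\le Cr^{1-9\kappa}s^{1-\kappa}\varrho^{2\kappa-d}.
\end{equation}
Since $9\kappa<1$ and $r\le s\le\varrho$, this is at most $Cs^{\alpha+d/2}\varrho^{2\kappa-d}\le Cs^{\alpha+\kappa}\varrho^{\kappa-d/2}$. Together with~\eqref{equ:average}, this proves (ii) at $y=y_i$.

For the exceptional cell, the divergence theorem gives $d|C_i|\le R\,\cH^{d-1}(\partial C_i)$. Since $\ell\le4R$, equation~\eqref{equ:site} shows that $v_i$ is a convex combination of the neighboring values, up to an error $CR^2\|g\|_{L^\infty(C_i)}$. This error vanishes unless $\varrho\le3s$, and is at most $Cs^{2-d}$ otherwise. So the same bound holds. Replacing $y_i$ by a point of $C_i$ changes the bound in (ii) by a constant factor only.

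\emph{Step 5: Part (iii).} Take any sequence of regular pairs with $k\to\infty$ and $\|g\|_\infty\le1$, so that $g$ is a $1$-atom. Along a subsequence, $f\to f_\infty$ uniformly and $g\to g_\infty$ weakly-$*$. By Lemma~\ref{lem:cells}(d), $\bar v\to U=e^{-f_\infty}\cR_{g_\infty}[f_\infty]$ in $L^2(\T)$. By Lemma~\ref{lem:continuum}, $\cR_g[f]\to\cR_{g_\infty}[f_\infty]$ uniformly. For small fixed $t$, summing~\eqref{equ:local} over the scales between $R$ and $t$ and using~\eqref{equ:point} gives
\[
\beta_k|v_i-(\bar v)_{B_t(y_i)}|\le Cr^{1-9\kappa}+Ct^{1-\kappa}
\]
at every non-exceptional site. We let $k\to\infty$ and then $t\to0$. As $U$ is continuous, $\beta_k|v_i-U(y_i)|\to0$ uniformly over these sites. By Step 4 the same holds at the exceptional site. Since the sequence was arbitrary, (iii) follows.
\end{proof}

\end{document}
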